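# Oscillation or Exponential Width: All-Time Tracking by ReLU Networks with Order-One Random Weights and Learned Biases

Claude

*Autonomous unpublished manuscript*

## Abstract

Williams et al. (2025) proved that a wide recurrent network with frozen random weights can follow a dynamical system for a finite time when only its biases are learned. They left open how wide the network must be, and what happens over unbounded time. We study both questions for vanilla ReLU networks whose weights are, as in their theorems, independent and uniform on a fixed interval.

The task is to track $z_t=Az_{t-1}+x_{t-1}$, with $\|A\|\le 1/2$, to accuracy $\epsilon$ at all times. Our results hold with high probability as the dimension $n$ grows. If the hidden state must converge under zero input, width $(n/\epsilon)^{\Theta(n)}$ is necessary and sufficient, even for $A=0$. If it may oscillate with period two, width polynomial in $n$ and $\log(1/\epsilon)$ suffices. At width polynomial in $n$ the oscillation has to be large: under zero input, the number of active units keeps swinging by a factor of at least $n^{1-o(1)}$. For a simple nonlinear system oscillation does not help, and the required width is $(n/\epsilon)^{\Theta(n)}$ at every horizon of two or more steps.

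## 1 Introduction

Universal approximation survives when most parameters of a network are frozen at random values. Williams et al. (2025) established a strong form of this for *bias learning*. Every weight is drawn uniformly from a fixed interval $[-R,R]$, and only the hidden biases are tuned. They showed that such Feedforward Neural Networks (FNNs) approximate continuous functions, and that such Recurrent Neural Networks (RNNs) approximate finite trajectories of dynamical systems.

Their proof locates a near copy of a trained network inside the random one and silences all other units. For an RNN, the resulting width is exponential in the square of the number of copied units. They regard this as a large overestimate, and they name the true scaling and the finite time horizon as open issues. They also raise the possibility that a task needs the same number of trained parameters whether these are weights or biases.

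We determine how far the width can be reduced for basic targets with $n$ inputs and $n$ outputs. The answer depends on something the output does not reveal: whether the hidden state comes to rest when the input is zero. For vanilla ReLU networks, fixed $R$ and large $n$, we prove that with high probability:

1. tracking a linear system with $\|A\|\le1/2$ for all time takes width $(n/\epsilon)^{\Theta(n)}$ if the network comes to rest;
2. the same task takes only polynomial width if the network runs a rhythm of period two;
3. every all-time solution of width polynomial in $n$ fires in population bursts, and every all-time solution has at least $n^{3-o(1)}$ biases, although $O(n^2)$ trained weights and biases suffice;
4. some simple nonlinear targets need width $(n/\epsilon)^{\Omega(n)}$, both for FNNs and for RNNs run for two steps.

### 1.1 Related works

**Machine Learning.** The closest work is Williams et al. (2025), which gives upper bounds on width. Chaudhari and Moura (2026) analyse the training dynamics of biases in shallow networks.

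Exponential lower bounds are known for random features (Yehudai and Shamir, 2019; Kamath et al., 2020; Hsu et al., 2021), and Malach et al. (2020) connect random features to the pruning of units. These arguments use the fact that the output lies in the span of $m$ fixed functions, which fails once biases can move. Ferré et al. (2026) prove lower bounds of order $1/\epsilon$ for pruning units in bias-free shallow networks with one output. They use the principle that an uncancelled ReLU kink causes error. We use it too, but we isolate a kink by averaging along its hyperplane, in the spirit of the Radon transform analysis of Ongie et al. (2020). We know of no earlier result separating resting from oscillating RNNs by the width they require.

Random subset sums entered the theory of pruning through Pensia et al. (2020), building on Lueker (1998). Becchetti et al. (2022) prove a multidimensional version for Gaussian and related vectors. We need rank-one matrices as summands and give a direct proof, which follows Lueker in tracking the volume of the approximable set. The idea that periodic feedback can succeed where constant feedback fails is classical in control (Aeyels and Willems, 1992).

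**Neuroscience.** Strongly coupled random networks are typically unstable (Sompolinsky et al., 1988), and an external periodic drive can suppress their chaos (Rajan et al., 2010). Those results describe typical networks. Ours cover every bias vector, including those chosen with full knowledge of the weights, and the rhythm is generated internally.

## 2 Theory results

Throughout, $\phi(u)=\max(u,0)$ acts coordinatewise. The matrices $W\in\mathbb R^{m\times m}$, $B\in\mathbb R^{m\times n}$ and $C\in\mathbb R^{n\times m}$ have independent entries, uniform on $[-R,R]$, where $R>0$ is fixed.

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $U$ for the closed Euclidean unit ball of $\mathbb R^n$. As in Williams et al., output errors are measured in the 1-norm. We take $0<\epsilon\le1/4$. *With high probability* means with probability tending to one as $n\to\infty$, uniformly in $m$, $\epsilon$ and the target.

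### 2.1 Feedforward neural networks

The FNN with bias $b\in\mathbb R^m$ computes
$$y(x,b)=C\phi(Bx+b).\tag{1}$$

**Definition 1.** A $C^2$ map $h:U\to\mathbb R^n$ has *bounded curvature* if $\|\partial_e^2h(x)\|_1\le\sqrt n$ for all $x\in U$ and all unit vectors $e$.

**Theorem 1.** *Let $m\le(n/\epsilon)^{n/25}$. With high probability, the following holds for every $b$ and every $h$ of bounded curvature. If $\sup_{x\in U}\|y(x,b)-h(x)\|_1\le\epsilon$, then no coordinate of $Bx+b$ vanishes anywhere on $\frac12U$. In particular, the network is affine on $\frac12U$.*

**Corollary 1.** *Let $\epsilon<1/8$ and $m\le(n/\epsilon)^{n/25}$. With high probability, no bias approximates $x\mapsto(x_1^2,\dots,x_n^2)$ on $U$ to accuracy $\epsilon$.*

Williams et al. discuss a polynomial comparison between mask learning and random features, due to Malach et al. (2020). That comparison lets the output be rescaled, which (1) does not.

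**Proof Intuition:** Average the network over a disc parallel to the kink of one unit. That kink survives. Every other unit crosses the disc at an angle, so its average has about $n/2$ derivatives and is extremely close to a polynomial on a short interval. Polynomials approximate a kink poorly, so the other units cannot hide it, whatever their biases. The proof is in Appendix A.2.

### 2.2 Recurrent neural networks

We consider the vanilla RNN
$$r_t=\phi(Wr_{t-1}+Bx_{t-1}+b),\qquad \hat y_t=Cr_t,\tag{2}$$
and the target systems
$$z_t=f(z_{t-1})+x_{t-1},\qquad z_0\in2U,\quad x_t\in U.\tag{3}$$
Here $f:\mathbb R^n\to\mathbb R^n$ is $\frac12$-Lipschitz and $f(0)=0$, so $2U$ is invariant. We call the target *linear* if $f(z)=Az$. For $A=0$, the network only has to repeat its latest input.

**Definition 2.** A *solution with horizon* $T\le\infty$ is a bias $b$ and a continuous initial-state map $r_0:2U\to\mathbb R^m$ such that $\|\hat y_t-z_t\|_1\le\epsilon$ for every $z_0$, every input sequence and every time $1\le t\le T$.

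Williams et al. sum the error over time. Our lower bounds therefore apply to their criterion, and our upper bounds apply to it after replacing $\epsilon$ by $\epsilon/T$.

**Definition 3.** The *resting trajectory* of a solution is the sequence $(r_t)$ obtained with $z_0=0$ and $x_t\equiv0$. Its *active set* at time $t\ge 1$ is $S_t=\{i:(r_t)_i>0\}$. A *window* is a run of $m$ consecutive times between $1$ and $T$. The *burst ratio* of a window is $\max|S_t|/\min|S_t|$ over that window.

The target is identically zero along the resting trajectory, so nothing in the task asks for a rhythm.

**Theorem 2.** *For every $\theta\in(0,1)$ there is $c>0$ with the following property. Fix a target (3) and let $m\le(n/\epsilon)^{cn}$. With high probability:*

*(a) There is no solution with horizon $T\ge2$ unless $f$ is within $\epsilon$, in the 1-norm, of an affine map on $\frac12U$.*

*(b) If the target is linear, the active set of every solution changes within every window. If $T=\infty$, the resting trajectory does not converge.*

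*(c) If the target is linear, every solution has $|S_t|\ge cn^2\log(n/\epsilon)/\log m$ for $1\le t\le T$, and every window has burst ratio at least*
$$\min\Big\{n^\theta,\ \frac{c\,n\log n}{\log m}\Big\}.$$

The next theorem shows that the exponent has the right order, and that oscillation removes the obstruction for linear targets.

**Theorem 3.** *There is $\kappa=\kappa(R)$ such that:*

*(a) Let $m\ge(n/\epsilon)^{\kappa n}$. Fix a linear target, or the target $f(z)=\frac12(|z_1|,\dots,|z_n|)$. With high probability there is a solution with infinite horizon whose resting trajectory is a fixed point.*

*(b) Let $m\ge(n\log(1/\epsilon))^\kappa$. With high probability, every linear target has a solution with infinite horizon whose resting trajectory has period two.*

**Corollary 2.** *Fix a linear target and $\theta\in(0,1)$. If $m\le n^{2+\theta}$, then with high probability there is no solution with infinite horizon. In contrast, a fully trained RNN with $O(n^2)$ parameters tracks the target exactly.*

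**Corollary 3.** *For $f(z)=\frac12(|z_1|,\dots,|z_n|)$ and any horizon $2\le T\le\infty$, the least width at which a solution exists with probability at least $1/2$ is $(n/\epsilon)^{\Theta(n)}$ for large $n$.*

**Proof Intuition:** Each time step is an FNN with bias $Wr_{t-1}+b$. By Theorem 1, moderate inputs cannot change which units are active. The network is therefore a linear system switched by the sets $S_t$.

If about $s$ units stay active, each step amplifies an old input by about $\sqrt s$, and the readout must hide these echoes. The chance that it does is about $\exp(-\Omega(ns\log s))$ per step, while there are only about $\exp(s\log m)$ active sets to choose from. This forces $\log m=\Omega(n\log n)$.

The count fails when the active sets differ greatly in size. A large population offers enough choices to cancel everything it sends to a small one. Its own recurrent weights do no harm if it is never active twice in a row. Our construction alternates between two such populations. The proofs are in Appendix A.3.

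## 3 Discussion

For ReLU networks with weights of order one, the exponent in the width bound of Williams et al. can be lowered from quadratic to linear in $n$ on our targets. It cannot be lowered further for the nonlinear example, or for networks that track a linear target indefinitely and come to rest. For linear targets, an internal rhythm reduces the width to a polynomial. The rhythm carries no information about the input. It allows a strongly coupled circuit to forget old inputs without changing a synapse.

Four limitations should be kept in mind.

1. The range $R$ is fixed. We make no claim about weights that shrink with the width, such as those in the RNN experiments of Williams et al.
2. We treat only the ReLU, without a leak term.
3. The results are asymptotic and concern existence, not training. Our exponent in Theorem 3(b) is in the hundreds, far above the nearly cubic lower bound.
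4. The conclusions about oscillation need a horizon of at least $m$ steps.

## A Mathematical Proofs

### A.1 Notation and standard facts

We always take $n$ large in terms of $R$ and $\theta$. Constants in $O(\cdot)$ and $\Omega(\cdot)$ depend only on $R$.

For a set $S$ of units, $D_S$ is the coordinate projection onto $S$, and $B_S$, $C_S$, $W_{SS'}$ are the corresponding submatrices. Rows and columns are written $M_{i:}$ and $M_{:j}$. We write $\|M\|_{\max}$ for the largest absolute entry and $\operatorname{vol}V=\sqrt{\det V^\top V}$.

Let $w\in\mathbb R^N$ have a density, and let $V\in\mathbb R^{N\times k}$ have rank $k<N$. The *slice density* of $V^\top w$ at $y$ is the integral of the density of $w$ over $\{V^\top w=y\}$, divided by $\operatorname{vol}V$. It is a version of the density of $V^\top w$ that is defined at every point.

For $w$ uniform on $[-R,R]^N$, denote the slice density by $p_V$. It is even and log-concave (Prékopa, 1973), hence largest at $0$. Central sections of codimension $k$ of a unit cube have volume at most $2^{k/2}$ (Ball, 1989). Therefore
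$$p_V(y)\le(\sqrt2R)^{-k}/\operatorname{vol}V.\tag{4}$$

By Bernstein (1914), there is an absolute constant $c_B>0$ such that every polynomial $P$ of degree less than $k$ satisfies
$$\sup_{|t|\le\tau}|\phi(t)-P(t)|\ge c_B\tau/k.\tag{5}$$

### A.2 Proofs from Section 2.1

**Proof of Theorem 1.** Put $v_j=B_{j:}^\top$ and $\mu=m^{-3/n}/10$. We first show that, with high probability, for all $i$ and all $j\ne i$,
$$\|C_{:i}\|_1\ge\mu Rn,\qquad |v_i|\ge\mu R\sqrt n,\qquad \operatorname{dist}(v_j,\mathbb Rv_i)\ge\mu R\sqrt n.\tag{6}$$
An inequality of the first kind fails with probability at most $(\mu n)^n/n!\le(3\mu)^n$.

If one of the others fails, then a uniform vector has a projection of norm less than $\mu R\sqrt n$ onto a fixed or independent hyperplane. A ball of radius $\rho$ in $\mathbb R^k$ has volume at most $(\rho\sqrt{18/k})^k$, so by (4) this has probability at most $(5\mu)^{n-1}$. The total failure probability is at most $m(3\mu)^n+m^2(5\mu)^{n-1}\le2^{2-n}$.

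Assume (6). Suppose that the network is within $\epsilon$ of $h$, and that $v_i\cdot x^*+b_i=0$ for some $i$ and some $x^*\in\frac12U$. Set
$$e=v_i/|v_i|,\qquad k=\lfloor n/2\rfloor,\qquad \tau=c_0\mu^2,\qquad c_0=\min\{1/288,\ c_BR^2/2\}.$$
Let $Y$ be uniform on the ball of radius $1/4$ in $e^\perp$. For $|t|\le\tau$ the point $x^*+te+Y$ lies in $U$. Define
$$g_j(t)=\mathbb E\,\phi\big(v_j\cdot(x^*+te+Y)+b_j\big).$$
Then $g_i(t)=|v_i|\phi(t)$.

*The other units are nearly polynomial.* For $j\neq i$, the variable $v_j\cdot Y$ has the law of $\rho_jZ$, where $\rho_j\ge\mu R\sqrt n/4$ and $Z$ has density
$$\chi(z)=\chi(0)(1-z^2)_+^{(n-2)/2},\qquad \chi(0)\le n.$$
This density is $C^{k-2}$. The Leibniz rule, applied to the powers of $1-z$ and $1+z$, gives
$$\sup|\chi^{(k-2)}|\le2^nn^k\le72^kk!,$$
where we used $n\le3k$ and $k!\ge(n/9)^k$.

Write $a_j=v_j\cdot e$ and $u_j=v_j\cdot x^*+b_j$. Then $|a_j|\le R\sqrt n$ and
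$$g_j''(t)=a_j^2\rho_j^{-1}\chi\big((a_jt+u_j)/\rho_j\big).$$
So on $[-\tau,\tau]$, the function $g_j$ differs from its Taylor polynomial of degree $k-1$ by at most
$$\tau^k|a_j|^k\rho_j^{1-k}72^k\le72R\sqrt n\,\tau\,(288\tau/\mu)^{k-1}\le72R\sqrt n\,\tau\mu^{k-1}.$$

*The kink is visible.* Let $\omega$ be the sign vector of $C_{:i}$, and put $\Delta=c_BR^2\mu^2\sqrt n\,\tau$. Since $|\omega\cdot C_{:j}|\le Rn$, the sum $\sum_{j\ne i}(\omega\cdot C_{:j})g_j$ is within
$$72R^2n^{3/2}\tau\,m\mu^{k-1}\le\Delta/4$$
of a polynomial of degree less than $k$. Here we used $m\mu^{k-3}\le10^{3-k}$, which holds once $k-3\ge n/3$.

By bounded curvature, $t\mapsto\mathbb E\,\omega\cdot h(x^*+te+Y)$ is within $\sqrt n\,\tau^2/2\le\Delta/4$ of an affine function.

By (5) and (6), the remaining term $\|C_{:i}\|_1|v_i|\phi(t)$ is at distance at least $\Delta$ from every polynomial of degree less than $k$.

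Pairing the approximation error with $\omega$ and averaging over $Y$ now gives
$$\epsilon\ge\Delta/2=\Omega\big(\sqrt n\,m^{-12/n}\big).$$
For large $n$ this contradicts $m\le(n/\epsilon)^{n/25}$. ∎

**Proof of Corollary 1.** This target has $\|\partial_e^2h\|_1=2$, so it has bounded curvature. At $x=(\frac12,0,\dots,0)$ we have $\|h(x)+h(-x)-2h(0)\|_1=\frac12>4\epsilon$. Hence no affine map is within $\epsilon$ of $h$ on $\frac12U$, and Theorem 1 applies. ∎

### A.3 Proofs from Section 2.2

The core of the lower bound is that a fixed sequence of active sets of similar sizes is very unlikely to have a prescribed impulse response. Put
$$\zeta=\frac{1-\theta}{2(1+\theta)},\qquad a=\frac{\zeta}{400},\qquad q=\lfloor n/4\rfloor.$$
For an integer $s\ge n$, let $L=\lfloor s/(4q)\rfloor$. Then $L\ge1$ and $s/8\le qL\le s/4$. Let $B'$ consist of the first $q$ columns of $B$, and $C'$ of the first $q$ rows of $C$.

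Call deterministic sets of units $I_0,\dots,I_{L-1}$ *$(s,K)$-balanced* if $1\le K\le s^{1/2-\zeta}$ and $s\le|I_j|\le Ks$ for all $j$. For such sets define
$$X_0=D_{I_0}B',\qquad X_j=D_{I_j}WX_{j-1},\qquad X=[X_0,\dots,X_{L-1}].\tag{7}$$

**Lemma 1.** *(i) For $(s,K)$-balanced sets and any fixed matrix $M$,*
$$\mathbb P\big(\|C'X-M\|_{\max}\le2\epsilon\big)\le2^{KLs}\,\epsilon^{q^2L}\,s^{-2anLs}.$$
*For $K=1$ this is at most $(\epsilon/n)^{ans}$.*

*(ii) For any fixed set $I$ with $|I|\ge n$ and any fixed matrix $M$,*
$$\mathbb P\big(\|C'D_IB'-M\|_{\max}\le2\epsilon\big)\le(\epsilon/n)^{an^2}.$$

*Proof.* The $q$ rows of $C'$ are independent of each other and of $X$. By (4), the probability in (i), given $X$, is at most $(3\epsilon/R)^{q^2L}(\operatorname{vol}X)^{-q}$. Lemma 3 below gives
$$\mathbb E(\operatorname{vol}X)^{-q}\le2^{KLs}s^{-\zeta qLs/20}.$$
For large $n$ we have $(3/R)^{q^2L}s^{-\zeta qLs/20}\le s^{-2anLs}$, which proves the first bound. The bound for $K=1$ follows from $q^2L\ge ns/40$ and $s\ge n$.

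For (ii), deleting rows does not increase $\operatorname{vol}$. So $\operatorname{vol}(D_IB')\ge\operatorname{vol}(D_{I_0}B')$ for any $I_0\subset I$ of size $n$. Repeat the argument with $s=n$ and $K=L=1$. ∎

**Proof of Theorem 2.** Take $c=a/2$, which is less than $1/25$. Work on the event of Theorem 1, and set $z_0=0$.

Fix $x_0,\dots,x_{t-2}$. The map $x_{t-1}\mapsto\hat y_t$ is the FNN (1) with bias $Wr_{t-1}+b$. It is within $\epsilon$ of the affine map $x\mapsto f(z_{t-1})+x$. By Theorem 1, no preactivation at time $t$ vanishes when $x_{t-1}\in\frac12U$.

Preactivations are continuous in the inputs, and $(\frac12U)^t$ is connected. So for all inputs in $\frac12U$, the active set at time $t$ is $S_t$. It follows that $r_t$ is an affine function of these inputs.

*(a)* With $x_1=0$, the output $\hat y_2$ is affine in $x_0\in\frac12U$ and is within $\epsilon$ of $z_2=f(x_0)$.

For the rest of the proof let $f(z)=Az$. For a unit vector $e$, compare the inputs $x_{t-1}=\pm e/2$, with all other inputs zero. Whenever $t+j\le T$, this gives
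$$\big\|\big(CD_{S_{t+j}}W\cdots D_{S_{t+1}}WD_{S_t}B-A^j\big)e\big\|_1\le2\epsilon.\tag{8}$$
The case $j=0$ shows that $CD_{S_t}B$ is invertible. Hence $m\ge|S_t|\ge n$.

Taking $e$ to be a coordinate vector shows that the sets $I_j=S_{t+j}$ realise the event in Lemma 1(i). The matrix $M$ is formed from the upper left $q\times q$ blocks of $A^0,\dots,A^{L-1}$, so it is deterministic. Since $L\le s\le m$, every window contains $L$ consecutive times.

*(b)* Suppose the active set is constant on a window. Then some set of size $s\ge n$, repeated $L$ times, realises the event in Lemma 1(i) with $K=1$. The probability that such a set exists is at most
$$\sum_{s\ge n}m^s(\epsilon/n)^{ans}\le\sum_{s\ge n}(\epsilon/n)^{ans/2}\to0.$$

On the resting trajectory, the preactivation of unit $i$ exceeds $|B_{i:}|/2$ in absolute value. Otherwise some input in $\frac12U$ would make it vanish. Each change of active set therefore moves $r_t$ by at least $\min_i|B_{i:}|/2>0$. If $T=\infty$ there are infinitely many changes, so $r_t$ does not converge.

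*(c)* Let $s_0=cn^2\log(n/\epsilon)/\log m$. There are at most $m^{s_0}=(n/\epsilon)^{an^2/2}$ nonempty sets of size at most $s_0$. By Lemma 1(ii), with high probability none of them satisfies (8) with $j=0$. This proves the bound on $|S_t|$.

Now let $K=\min\{n^\theta,\ cn\log n/\log m\}$. We may assume $K>1$. Suppose some window has burst ratio less than $K$, and let $s$ be the least value of $|S_t|$ on it. Then
$$s\ge s_0\ge nK\ge K^{1+1/\theta},$$
so $K\le s^{1/2-\zeta}$. The first $L$ active sets of the window are therefore $(s,K)$-balanced.

There are at most $m^{KLs}$ such sequences of sets, and $(2m)^K\le n^{2cn}=n^{an}$. By Lemma 1(i), the probability that any of them satisfies (8) is at most
$$\sum_{s\ge nK}(2m)^{KLs}s^{-2anLs}\le\sum_{s\ge n}n^{-ans}\to0.\qquad∎$$

In both constructions below, the states of the selected units are bounded over all times, inputs and initial conditions. We start every other unit at zero and give it a bias negative enough to keep it there.

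**Proof of Theorem 3(a).** *An exact network.* Let $p=\lceil8/R^2\rceil$ and $N=2pn$. Form $E\in\mathbb R^{N\times n}$ by stacking $p$ copies of $I$ and $p$ copies of $-I$, and dividing by $\sqrt{2p}$. Then $E^\top E=I$ and $E^\top\mathbf 1=0$.

- For $f(z)=Az$, take $\beta=4\cdot\mathbf 1$, $G=E^\top$ and $F=AE^\top$.
- For the absolute value target, take $\beta=0$ and $G=2E^\top$, and let $F$ be the entrywise absolute value of $E^\top$.

Put $\psi(z)=\phi(Ez+\beta)$. In both cases, for $z\in3U$,
$$G\psi(z)=z,\qquad F\psi(z)=f(z),\qquad|\psi(z)-\beta|\le3.$$
Also $F\beta=0$, $\|F\|\le1$ and $\|G\|\le2$. The network with recurrent, input and output matrices $EF$, $E$ and $G$, and with bias $\beta$, tracks the target exactly through $r_t=\psi(z_t)$. Its weights lie in $[-R/2,R/2]$.

*Finding a copy.* Let $\delta=\epsilon/(25N^2)$. We select units one at a time, as in the greedy search for cliques in random graphs (Grimmett and McDiarmid, 1975). Take $N$ disjoint groups of $\lceil n(R/\delta)^{3N}\rceil$ units. From the $i$th group, choose a unit that matches unit $i$ of the exact network to within $\delta$ in its input weights, output weights, self-weight, and weights to and from the units already chosen.

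Each candidate faces at most $3N$ conditions on weights not yet inspected, and each condition has probability $\delta/R$. The search therefore fails with probability at most $N\exp(-n)$. It uses $(n/\epsilon)^{O(n)}$ units. Call the chosen set $S$.

*Tracking.* Give $S$ the bias $\beta-W_{SS}\beta$ and the initial state $\psi(z_0)$. The resting trajectory is then the fixed point $\beta$.

Let $\hat z_t=Fr_{t-1}+x_{t-1}$, so that $\hat z_1=z_1$. If $|r_{t-1}-\beta|\le4$, then $r_t=\psi(\hat z_t)+e_t$ with $|e_t|\le5\delta N$. If also $\hat z_t\in3U$, then
$$\hat z_{t+1}=f(\hat z_t)+x_t+Fe_t.$$
Since $f$ is $\frac12$-Lipschitz, induction gives $|\hat z_t-z_t|\le10\delta N$ and $|r_t-\beta|\le4$ for all $t\ge1$. Finally,
$$|\hat y_t-z_t|\le|\hat z_t-z_t|+|Ge_t|+\delta N|r_t|\le25\delta N^{3/2}\le\epsilon/\sqrt n,$$
so the error in the 1-norm is at most $\epsilon$. ∎

**Proof of Theorem 3(b).** We select units from four disjoint pools. Each selection succeeds with high probability.

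*Step 1: a clock that the readout does not see.* Let $p=\lceil6/R\rceil$. The first pool consists of $n$ blocks of $p$ units. Choose a block $Z_0$ whose $p^2$ internal weights are all at most $-R/2$. From a second pool of $n^5$ units, choose a set $Z_1$ of $n^4$ units $i$ such that $W_{ij}\le-R/2$ for all $j\in Z_0$.

No output weight has been inspected so far, and $|C\mathbf 1_{Z_0}|=O(\sqrt n)$. Apply Lemma 4 to the columns of $C_{Z_1}$ and rescale. This gives a vector $u'\ge0$ supported on $Z_1$, with entries $O(n^{-3})$, such that $Cu'=-C\mathbf 1_{Z_0}$.

We have $|u'|=O(1/n)$, and $u'$ is independent of the recurrent weights leaving $Z_1$. Hoeffding's inequality gives $|(Wu')_i|\le1$ for all $i\in Z_0\cup Z_1$. Hence $u=\mathbf 1_{Z_0}+u'$ satisfies $u\ge0$, $Cu=0$ and
$$(Wu)_i+u_i<0\tag{9}$$
for all $i\in Z_0\cup Z_1$, because the left side is at most $-3+1+1$.

*Step 2: the small population.* In the third pool, keep the units with $(Wu)_i<0$. Each is kept independently with probability $1/2$, and its input and output weights remain uninspected. By Lemma 5, we can add some of them to $Z_0\cup Z_1$ to obtain a set $P$ with
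$$\|C_PB_P-I\|\le\epsilon/(4\sqrt n).\tag{10}$$
Inequality (9) holds on all of $P$.

Put $\Lambda=(C_PB_P)^{-1}C_P$, $N=|P|+n$ and $\Gamma=2(R+1)N$. Then $\Lambda B_P=I$, and each of $\|B_P\|$, $\|C_P\|$ and $\|\Lambda\|$ is at most $\Gamma$.

*Step 3: the large population.* For a unit $i$ of the fourth pool, consider the vectors $a_i=(W_{Pi},C_{:i})$ and $v_i=(W_{iP},B_{i:})$. They are independent and uniform on $[-R,R]^N$. Keep the units with $(Wu)_i>0$.

The map $(a_i,v_i)\mapsto(-a_i,-v_i)$ reverses this sign and fixes $a_iv_i^\top$. So the selection does not change the law of $a_iv_i^\top$. It does not change the law of $C_{:i}$ either.

Put the first $n^4$ kept units into a set $Q$. By Lemma 5, we can add further kept units to $Q$ so that
$$\begin{pmatrix}W_{PQ}\\C_Q\end{pmatrix}\begin{pmatrix}W_{QP}&B_Q\end{pmatrix}=\sum_{i\in Q}a_iv_i^\top=\begin{pmatrix}B_PA\\I\end{pmatrix}\begin{pmatrix}A\Lambda&I\end{pmatrix}+\mathcal E,\qquad\|\mathcal E\|\le\frac{\epsilon}{100\sqrt n\,\Gamma^4}.\tag{11}$$

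The matrices to be approximated in Steps 2 and 3 have entries $O(n^4)$ and $O(N^2+n^4)$ respectively, as Lemma 5 allows. That lemma covers all such matrices at once, so one event serves every $A$. Pools of size polynomial in $n\log(1/\epsilon)$ suffice.

*Step 4: the alternating linear system.* Let $\xi_0=B_Pz_0$. For even $t$, define
$$\xi_{t+1}=W_{QP}\xi_t+B_Qx_t,\qquad\xi_{t+2}=W_{PQ}\xi_{t+1}+B_Px_{t+1}.$$
For even $t$, also put $e_t=\xi_t-B_Pz_t$, and let $d_t'$ and $d_t''$ be the two blocks of $\mathcal E\binom{\xi_t}{x_t}$. We have $A\Lambda\xi_t+x_t=z_{t+1}+A\Lambda e_t$. So (11) gives
$$e_{t+2}=B_PA^2\Lambda e_t+d_t',\qquad C_Q\xi_{t+1}=z_{t+1}+A\Lambda e_t+d_t''.\tag{12}$$

For $j\ge1$ we have $(B_PA^2\Lambda)^j=B_PA^{2j}\Lambda$. Hence
$$\sum_{j\ge0}\|(B_PA^2\Lambda)^j\|\le1+\Gamma^2/3\le\Gamma^2.$$
If $|e_t|\le1$, then $|d_t'|$ and $|d_t''|$ are at most $3\Gamma\|\mathcal E\|$. Starting from $e_0=0$, induction gives $|e_t|\le3\Gamma^3\|\mathcal E\|\le1$ for all even $t$.

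By (10) and (12), both $|C_P\xi_t-z_t|$ and $|C_Q\xi_{t+1}-z_{t+1}|$ are now at most $\epsilon/\sqrt n$. In addition, there is a finite $H$ such that $|\xi_t|<H$ for all times, inputs and initial conditions.

*Step 5: the biases.* By Lemma 4, nonnegative combinations of the columns of $C_{Z_1}$ fill $\mathbb R^n$. The same holds for the first $n^4$ columns of $C_Q$. We can therefore choose vectors $\pi$ and $\pi'$, supported on $P$ and $Q$ and with all entries there at least $H$, such that $C\pi=C\pi'=0$.

For a large $\lambda>0$, put $\bar r=\lambda u+\pi$ and
$$b_i=\bar r_i-(W\pi')_i\quad(i\in P),\qquad b_i=\pi_i'-(W\bar r)_i\quad(i\in Q).$$
Extend each $\xi_t$ by zeros, and take $r_0=\bar r+\xi_0$. We claim that $r_t=\bar r+\xi_t$ for even $t$ and $r_t=\pi'+\xi_t$ for odd $t$. In the induction below, "bounded" means bounded independently of $\lambda$, time, inputs and $z_0$.

- After an even time $t$, a unit $i\in Q$ has preactivation $\pi_i'+(\xi_{t+1})_i>0$. A unit $i\in P$ has preactivation $\lambda((Wu)_i+u_i)$ plus a bounded term. By (9) this is negative for large $\lambda$.
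- After an odd time $t$, a unit $i\in P$ has preactivation $\bar r_i+(\xi_{t+1})_i>0$. A unit $i\in Q$ has preactivation $-\lambda(Wu)_i$ plus a bounded term, which is negative for large $\lambda$.

This proves the claim. Since $C\bar r=C\pi'=0$, Step 4 shows that we have a solution with infinite horizon. Its resting trajectory alternates between $\bar r$ and $\pi'$. ∎

**Proof of Corollary 2.** Apply Theorem 2(c) with some $\theta'\in(\theta,1)$. Since $m\le n^3$, every active set has size at least $cn^2/3$, and every burst ratio is at least $n^{\theta'}$. So $m\ge cn^{2+\theta'}/3$, which contradicts $m\le n^{2+\theta}$ for large $n$. The exact network in the proof of Theorem 3(a) has $O(n^2)$ parameters. ∎

**Proof of Corollary 3.** At $z=\mathbf 1/(2\sqrt n)$ we have $\|f(z)+f(-z)-2f(0)\|_1=\sqrt n/2>4\epsilon$. So $f$ is not within $\epsilon$ of an affine map on $\frac12U$. Apply Theorems 2(a) and 3(a). ∎

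### A.4 Supplementary Lemmas

The first lemma adds Gaussian noise to a uniform vector. The cost depends on the number of linear observations and not on the ambient dimension.

**Lemma 2.** *Let $s\ge3$, $0<\eta\le1$ and $\sigma=\eta R/(10\sqrt{\log s})$. Let $w$ be uniform on $[-R,R]^N$, and let $\tilde w=(1+\eta)w+\sigma g$, where $g$ is an independent standard Gaussian vector. Let $V\in\mathbb R^{N\times k}$ have rank $k$, with $1\le k\le s$ and $k<N$. Then the slice density $\tilde p_V$ of $V^\top\tilde w$ satisfies*
$$p_V(y)\le2\exp(6\eta k)\,\tilde p_V(y)\qquad\text{for every }y.$$

*Proof.* By scaling and a linear change of variables, assume that $R=1$ and $V^\top V=I$. Then $p_V\le1$ by (4).

We first bound $p_V(z)$ from below when $\alpha=Vz$ satisfies $\|\alpha\|_{\max}\le1/3$. Let $\nu$ be the product measure on $[-1,1]^N$ with coordinate densities $(1+3\alpha_iw_i)/2$. Its mean is $\alpha$. Its relative entropy with respect to the uniform law is at most the sum of the coordinate $\chi^2$-divergences, which is $3|z|^2$.

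Under $\nu$, the vector $V^\top w$ has mean $z$ and covariance at most $I$. Its differential entropy is therefore at most that of a standard Gaussian, which is less than $2k$. Jensen's inequality for the concave function $\log p_V$, followed by the data processing inequality, gives
$$\log p_V(z)\ge\mathbb E_\nu\log p_V(V^\top w)\ge-2k-3|z|^2.\tag{13}$$

Now let $z\sim\mathcal N(0,\lambda^2I_k)$ with $\lambda=1/(10\sqrt{\log s})$. The coordinate $(Vz)_i$ has variance $\lambda^2\ell_i$, where $\ell_i\le1$ and $\sum_i\ell_i=k$. For $\ell_i>0$,
$$\mathbb P\big(|(Vz)_i|>1/3\big)\le2s^{-5/\ell_i}\le2\ell_is^{-5}.$$
These probabilities sum to at most $1/4$. Also $\mathbb P(|z|^2>k)\le\lambda^2\le1/4$. So by (13), $p_V(z)\ge\exp(-5k)$ with probability at least $1/2$.

Finally, by log-concavity and $p_V\le1$,
$$\tilde p_V(y)=(1+\eta)^{-k}\,\mathbb E\,p_V\Big(\frac{y+\eta z}{1+\eta}\Big)\ge\exp(-\eta k)\,p_V(y)\,\mathbb E\,p_V(z)^{\eta}\ge\tfrac12\exp(-6\eta k)\,p_V(y).\qquad∎$$

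**Lemma 3.** *For $(s,K)$-balanced sets, the matrix $X$ in (7) satisfies*
$$\mathbb E(\operatorname{vol}X)^{-q}\le2^{KLs}s^{-\zeta qLs/20}.$$

*Proof.* *Step 1: change of law.* Let $w_i=(B'_{i:},W_{i:})$. The matrix $X$ takes values in $\prod_j\mathbb R^{I_j\times q}$. For a point $x=(x_0,\dots,x_{L-1})$ of this space, the event $X=x$ is the linear system
$$B'_{i:}=(x_0)_{i:}\quad(i\in I_0),\qquad W_{i:}x_{j-1}=(x_j)_{i:}\quad(j\ge1,\ i\in I_j).$$
Write the equations that involve row $i$ as $V_i(x)^\top w_i=y_i(x)$. There are $k_i=q\cdot\#\{j:i\in I_j\}\le s/4$ of them. Since $|I_j|\ge qL$, almost every $x$ has linearly independent columns, and then $V_i(x)$ has rank $k_i$.

Whenever the rows $w_i$ are independent and have densities, the density of $X$ at $x$ is the product over $i$ of the slice densities of $V_i(x)^\top w_i$ at $y_i(x)$. Rows with $k_i=0$ contribute a factor of one.

To see this, induct on $j$. Given $X_0,\dots,X_{j-1}$, the rows are independent. Each has its original density, restricted to the affine subspace cut out by its equations so far and then normalised. The coefficients of the equations for $X_j$ are fixed by this conditioning. By Fubini's theorem on these subspaces, the conditional density of $X_j$ is the product over $i\in I_j$ of the ratios of new to old slice densities, and the description of the rows persists. The ratios telescope.

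Apply Lemma 2 to each factor with $\eta=1/K$. At most $KLs$ rows have $k_i>0$, and $\sum_ik_i\le qKLs$. Hence
$$\mathbb E(\operatorname{vol}X)^{-q}\le2^{KLs}\exp(6qLs)\,\tilde{\mathbb E}(\operatorname{vol}X)^{-q},\tag{14}$$
where under $\tilde{\mathbb E}$ each row has the law of $\tilde w$.

Condition on the uniform parts of the rows. Then $[B',W]$ is a fixed matrix plus independent $\mathcal N(0,\sigma^2)$ entries, with $\sigma=R/(10K\sqrt{\log s})$. Since $K\le s^{1/2-\zeta}$, we have $\sigma\sqrt s/2\ge s^{\zeta/2}$ for large $n$.

*Step 2: a Gaussian moment bound.* Let $g$ be standard Gaussian in dimension $d\ge3s/4$. For any fixed $v$ and any $0<p\le s/4$,
$$\mathbb E|v+\sigma g|^{-p}\le(\sigma\sqrt s/2)^{-p}\le s^{-\zeta p/2}.\tag{15}$$
Indeed, shifting a centred ball can only lower its Gaussian measure, so we may take $v=0$. For the even integer $p'\in[p,p+2)$,
$$\mathbb E|g|^{-p'}=\big[(d-2)(d-4)\cdots(d-p')\big]^{-1}\le(s/4)^{-p'/2}.$$
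Jensen's inequality then gives (15).

*Step 3: growth of volume.* We reveal $W$ along successive orthogonal directions, as in Bolthausen (2014). Let $\Pi_j$ project onto the orthogonal complement of the columns of $X_0,\dots,X_{j-1}$. Write the QR factorisation $\Pi_jX_j=O_jT_j$, and put $T_{-1}=I$. Then $\operatorname{vol}X=\prod_j|\det T_j|$.

Put $H_0=B'$ and $H_j=WO_{j-1}$. By induction, $H_0,\dots,H_{j-1}$ determine $X_0,\dots,X_{j-1}$, and they also determine $X_j-D_{I_j}H_jT_{j-1}$. Given $H_0,\dots,H_{j-1}$, the matrix $H_j$ is a fixed matrix plus independent $\mathcal N(0,\sigma^2)$ entries, because $O_{j-1}$ is orthogonal to $O_0,\dots,O_{j-2}$.

The subspace $\mathbb R^{I_j}\cap\operatorname{range}\Pi_j$ has dimension at least $s-qj$. Projecting onto it does not increase volume. So
$$\rho_j:=\frac{|\det T_j|}{|\det T_{j-1}|}=\operatorname{vol}\big(\Pi_jX_jT_{j-1}^{-1}\big)$$
is at least the volume spanned by $q$ conditionally independent, shifted Gaussian vectors in that subspace. In particular, each $T_j$ is almost surely invertible.

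This last volume is a product of $q$ successive distances. Given the earlier vectors, each distance is the norm of a shifted Gaussian in dimension at least $s-qL\ge3s/4$. So (15) gives
$$\tilde{\mathbb E}\big[\rho_j^{-p}\mid H_0,\dots,H_{j-1}\big]\le s^{-\zeta pq/2}\qquad(0<p\le s/4).$$

We have $(\operatorname{vol}X)^{-q}=\prod_j\rho_j^{-q(L-j)}$, and $q(L-j)\le s/4$. Integrating from $j=L-1$ down to $j=0$, and using $q(L+1)\ge s/4$, gives
$$\tilde{\mathbb E}(\operatorname{vol}X)^{-q}\le s^{-\zeta q^2L(L+1)/4}\le s^{-\zeta qLs/16}.$$
Together with (14), this proves the lemma for large $n$. ∎

The last two lemmas supply the selections in Theorem 3(b).

**Lemma 4.** *Let $d\ge n$ and $k\ge d^4$. Let $Y_1,\dots,Y_k\in\mathbb R^d$ be i.i.d., with mean zero, covariance $\varsigma^2I$ and $\|Y_i\|_{\max}\le\gamma$, where $\varsigma,\gamma>0$ depend only on $R$. With high probability, the set $\{\sum_i\lambda_iY_i:\lambda\in[0,1]^k\}$ contains a centred Euclidean ball of radius $\Omega(k/\sqrt d)$.*

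*Proof.* We have $\mathbb E\|\sum_iY_iY_i^\top-k\varsigma^2I\|_F^2\le kd^2\gamma^4$ and $\mathbb E|\sum_iY_i|^2=kd\varsigma^2$. So with probability $1-O(d^2/k)$,
$$\sum_iY_iY_i^\top\succeq\frac{k\varsigma^2}{2}I,\qquad\Big|\sum_iY_i\Big|\le\frac{k\varsigma^2}{4\gamma\sqrt d}.$$
For a unit vector $\xi$ we have $|\xi\cdot Y_i|\ge(\xi\cdot Y_i)^2/(\gamma\sqrt d)$. The support function of our convex set at $\xi$ is therefore
$$\sum_i\phi(\xi\cdot Y_i)=\frac12\sum_i|\xi\cdot Y_i|+\frac12\,\xi\cdot\sum_iY_i\ge\frac{k\varsigma^2}{8\gamma\sqrt d}.\qquad∎$$

**Lemma 5.** *Let $N\ge n$, $0<\delta\le1/4$ and $k\ge N^{23}\log(1/\delta)$. Let $Y_i=a_iv_i^\top$ for $1\le i\le k$, where all $a_i$ and $v_i$ are independent and uniform on $[-R,R]^N$. With high probability, for every $N\times N$ matrix $M$ with $\|M\|_{\max}\le N^5$, there is a set $S$ with $\|M-\sum_{i\in S}Y_i\|_{\max}\le\delta$.*

*Proof.* Identify matrices with vectors in $\mathbb R^d$, where $d=N^2$. Write $|\Sigma|$ for the Lebesgue measure of a set $\Sigma$, and let $Y=av^\top$ be a fresh sample.

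*Step 1: a set that hardly grows is almost invariant under translation.* Given $\xi\in\mathbb R^{N\times N}$, permute indices so that $|\xi_{11}|\ge|\xi|/N$. Averaging $\exp(\mathrm i\langle\xi,Y\rangle)$ over the first coordinate of $a$ gives a number of modulus $|\sin u/u|$, where $u=R(\xi v)_1$. With probability at least $1/2$ we have $|u|\ge R^2|\xi_{11}|/2$. Hence
$$1-\mathbb E\cos\langle\xi,Y\rangle=\Omega\big(\min\{1,|\xi|^2\}/d\big).$$
For any $e\in\mathbb R^d$, we also have $1-\cos\langle\xi,e\rangle\le2(1+|e|^2)\min\{1,|\xi|^2\}$.

For a set $\Sigma$ of finite measure, Plancherel's theorem gives
$$|(\Sigma+e)\setminus\Sigma|=(2\pi)^{-d}\int|\widehat{\mathbf 1_\Sigma}(\xi)|^2\big(1-\cos\langle\xi,e\rangle\big)\,\mathrm d\xi.$$
Let $J=[-10R^2d^2,\,10R^2d^2]^d$. Since $|e|^2=O(d^5)$ on $J$, these estimates yield
$$|(\Sigma+e)\setminus\Sigma|\le O(d^6)\,\mathbb E|(\Sigma+Y)\setminus\Sigma|\qquad\text{for all }e\in J.\tag{16}$$

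*Step 2: subset sums nearly fill a translate of $J$.* Use a batch of $k_1=\lceil d^9\log(1/\delta)\rceil$ samples. Let
$$\Sigma_0=[-\delta/2,\delta/2]^d,\qquad\Sigma_j=\Sigma_{j-1}\cup(\Sigma_{j-1}+Y_j).$$
The growth rates $g_j=|\Sigma_j|/|\Sigma_{j-1}|-1$ lie in $[0,1]$, so
$$\sum_{j\le k_1}g_j\le2\log\frac{|\Sigma_{k_1}|}{|\Sigma_0|}\le2d\log(1+2k_1R^2/\delta).$$
Apply Markov's inequality to the sum of their conditional expectations. With probability at least $1-1/d$, some $j$ satisfies
$$\mathbb E[g_j\mid Y_1,\dots,Y_{j-1}]\le\frac{2d^2\log(1+2k_1R^2/\delta)}{k_1}=O(d^{-7}\log d).$$
By (16), the set $\Sigma=\Sigma_{j-1}$ then has $|(\Sigma+e)\setminus\Sigma|\le|\Sigma|/10$ for every $e\in J$. Averaging over $x\in\Sigma$ and $e\in J$ produces a point $x\in\Sigma$ with
$$|(\Sigma-x)\cap J|\ge0.9|J|.$$

*Step 3: two batches fill a cube.* A second batch of $k_1$ samples gives $\Sigma'$ and $x'$ with the same property. Let $\|e\|_{\max}\le R^2d$. The sets $(\Sigma-x)\cap J$ and $e-((\Sigma'-x')\cap J)$ each have measure at least $0.9|J|$. Both lie in a cube of measure $(1+\frac1{10d})^d|J|<1.2|J|$, so they intersect. Thus
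$$x+x'+e\in\Sigma+\Sigma'\qquad\text{whenever }\|e\|_{\max}\le R^2d.\tag{17}$$

*Step 4: moving the cube to the target.* We have $|M-x-x'|=O(\sqrt d\,k_1)$. Apply Lemma 4 to a third batch of $d^2k_1$ samples. For all admissible $M$ at once, the equation $\sum_i\lambda_iY_i=M-x-x'$ has a solution with every $\lambda_i\in[0,1]$.

A vertex of the polytope of solutions has at most $d$ fractional coordinates. Rounding them down gives a subset $S_3$ of the third batch with
$$M-\sum_{i\in S_3}Y_i=x+x'+e,\qquad\|e\|_{\max}\le R^2d.$$
By (17), the right side is within $\delta$, entrywise, of a subset sum from the first two batches. The three batches use $(d^2+2)k_1\le k$ samples. ∎
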